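# The size of the search space in optimal decision tree problems: proper trees, feasible combinations and random rules

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2025, He gave an algorithm for optimal decision trees with polynomial hypersurface splits. It lists all $K$-combinations of the splitting rules spanned by the data, and optimizes over the *proper decision trees* that each combination supports. We ask how many combinations support any tree, and how many trees there are in total.

We answer both questions up to a factor exponential in $K$, for every fixed dimension and degree. For $N$ data points and rules through $G$ points, the maximum number of trees is $(\Theta(N^G/K^{\lceil G/2\rceil}))^K$. The maximum number of feasible combinations is $(\Theta(N^G/K^{\lfloor G/2\rfloor+1}))^K$. The proof also shows that the maximum number of partitions of the data by trees of any size is $N^{(1-1/\lceil G/2\rceil)N}$, up to a factor exponential in $N$.

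For $K$ random hyperplane rules in $\mathbb R^D$, we determine the probability of supporting a tree, the expected number of trees, and the probability of supporting all $K!$ trees. The last probability had been estimated at $2^{-\Theta(K^2)}$. It is $2^{-\Theta(K\log K)}$, and we find the constant in the exponent.

## 1 Introduction

Recursive subdivision by hyperplanes or hypersurfaces underlies decision trees in machine learning and binary space partitions in computational geometry. An exact algorithm for such trees has to search a finite space, and the size of that space is its most basic parameter.

He (2025a), building on He and Little (2025), defines this space by a program. A splitting rule is a hypersurface through $G$ data points. A tree is *proper* if the defining points of every rule lie in the region that the rule splits. The optimal decision tree (ODT) problem is then factorized: generate all $K$-combinations of rules, and solve a simplified problem, called $\mathit{sodt}$, on each one.

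However, a combination may support no tree, or as many as $K!$. This paper determines how the cases add up. Our contributions are as follows.

- **Tight worst-case bounds.** Theorem 10 determines the maximum numbers of proper trees and of feasible combinations, for all $K\le N/G$. One dataset attains both bounds. The two numbers have the same order when $G$ is odd, and differ by $K!$ when $G$ is even.
- **Partitions by arbitrary trees.** Theorem 8 determines how many partitions of the data can be produced by trees with unrestricted hypersurfaces of a given degree. For planes in $\mathbb R^3$ the answer is $\sqrt{N!}$, up to an exponential factor.
- **A matching generator.** Corollary 11 filters the combinations during generation. Its running time matches the worst-case number of feasible combinations, up to a factor $2^{O(K)}N^{O(1)}$.
- **Tight bounds for random rules.** Theorems 17–19 treat hyperplanes through independent random points. In particular, a feasible random combination supports about $K!^{(D-1)/(D+1)}$ trees on average.

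Table 1 collects the results. An entry $a$ means that the quantity lies between $C^{-K}K^{-aK}$ and $C^{K}K^{-aK}$ for a constant $C$.

| Quantity | Maximum over datasets | Random hyperplanes in $\mathbb R^D$ |
|---|---|---|
| Fraction of combinations that are feasible | $\lfloor G/2\rfloor$ | $D-1$ |
| Mean number of trees per combination | $\lceil G/2\rceil-1$ | $D(D-1)/(D+1)$ |
| Fraction of combinations with $K!$ trees | not treated | $(D^2+1)/(D-1)$ |

*Table 1: Exponents of the search space.*

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 treats worst-case data, Section 5 treats random rules, and Section 6 concludes.

## 2 What is known about the search space and why it matters

### 2.1 Existing estimates

He (2025a) bounds the number of proper trees by the number of $K$-permutations of rules, which is $(\Theta(N^G))^K$. His algorithm visits all $(\Theta(N^G/K))^K$ combinations. The sequel (He, 2025b) states a work bound of $O(K!\,K\,N^{GK+1})$ and prunes combinations using their ancestry relations. We know of no earlier bound on how much pruning can achieve. Our bounds improve these two counts by the factors $K^{\lceil G/2\rceil K}$ and $K^{\lfloor G/2\rfloor K}$, up to exponential terms. They also show that nothing beyond a further exponential factor can be gained.

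He (2025a) also reports the estimate $O(2^{-DK^2})$ for the probability that $\mathit{sodt}$ meets its worst case of $K!$ trees. That estimate models the side on which a point falls as a fair coin. For actual random hyperplanes the sides are strongly dependent, and Theorem 19 gives a much larger value.

### 2.2 Related counts and borrowed tools

Cover (1965) counted the partitions made by one hyperplane. Multiplying his bound over the nodes gives the usual bound for trees (Lugosi and Nobel, 1996). Alon and Onn (1999) counted partitions into a fixed number of pairwise separable classes. In the plane, Ajtai et al. (1982) proved that $n$ points in general position carry only $2^{O(n)}$ crossing-free straight-line graphs. This gives the planar upper bounds for partitions and feasible combinations, so for those two quantities our contribution concerns $G\ge3$. Other related counts concern guillotine partitions (Ackerman et al., 2006), peeling sequences (Dumitrescu and Tóth, 2022), and single polynomial splits (Leroux and Rademacher, 2019).

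Section 4 uses the sampling method of Clarkson and Shor (1989), and an encoding argument in the spirit of Kleitman and Winston (1982). Section 5 uses the regions of Macbeath (1952), as developed by Ewald et al. (1970) and Bárány and Larman (1988). Abdelkader and Mount (2018) treat these regions as a net inside one convex body. Here we use one net for all cells of all trees.

## 3 Notations and auxiliary results

### 3.1 Notations

Fix the dimension $D$ and the degree $M\ge1$, and put
$$G=\binom{D+M}{D}-1,\qquad p=\lfloor G/2\rfloor,\qquad q=\lceil G/2\rceil .$$
We assume $G\ge2$. The letters $C$ and $c$ denote positive constants that may change between occurrences. They depend only on $D$, $M$ and, in Section 5, the data density. We write $a\asymp_K b$ if $C^{-K}b\le a\le C^Kb$.

The Veronese embedding $\rho:\mathbb R^D\to\mathbb R^G$ lists the nonconstant monomials of degree at most $M$, and turns hypersurfaces into hyperplanes. We identify a dataset with its image $X\subset\mathbb R^G$. Datasets are in *general position*: any $G+1$ or fewer points of $X$ are affinely independent.

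**Definition 1** *Rules and ancestry.* A rule $r$ is a $G$-subset of $X$. Its hyperplane has a closed side $r^+$ and an open side $r^-$, fixed arbitrarily in advance. A combination is a set $S$ of rules. For any rule $r$, put
$$S_r^{\pm}=\{s\in S\setminus\{r\}: s\subset r^{\pm}\}.$$
We say that $r$ *splits* $S$ if $S\setminus\{r\}=S_r^+\cup S_r^-$. Rules may share points.

**Definition 2** *Proper trees.* The only proper tree on the empty combination is a leaf. A proper tree on $S\ne\emptyset$ consists of a root $r\in S$ that splits $S$, together with proper trees on $S_r^+$ and $S_r^-$. Let $t(S)$ be the number of proper trees on $S$. The combination $S$ is

- *feasible* if $t(S)\ge1$;
- *saturated* if every rule of $S$ has all the others on one side, so that every ordering of $S$ is a chain-shaped proper tree;
- *separable* if $|S|\le1$, or if some rule $r$, not necessarily in $S$, splits $S$ and both $S_r^\pm$ are separable proper subsets of $S$.

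These proper trees are the ones listed by the generator $\mathit{genDTs}_{\mathrm{rec}}$ of He (2025a), and saturated combinations are its worst case. Every feasible combination is separable. We write
$$T(X,K)=\sum_{|S|=K}t(S),\qquad \Phi(X,K)=\#\{S:|S|=K,\ t(S)\ge1\}.$$

**Definition 3** *Hierarchies and tree partitions.* A *cap* of a finite set $Q$ is a nonempty proper subset that a hyperplane strictly separates from the rest of $Q$. A *hierarchy* on $P$ is a binary tree of nonempty sets with root $P$, in which each non-leaf member is the disjoint union of its two children. If every child is a cap of its parent, the leaves form a *tree partition* of $P$.

### 3.2 Two auxiliary bounds

The *level* of a $G$-subset $F\subseteq Q$ is the smaller of the numbers of points of $Q$ strictly on the two sides of its hyperplane.

**Lemma 4** *Small levels (Clarkson and Shor).* *An $n$-point set in general position has at most $Cn^p(\ell+1)^G$ subsets of size $G$ and level at most $\ell$. At most $Cn^{q-1}(\ell+1)^G$ of them contain a given point $x$.*

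**Proof** Keep each point independently with probability $1/(\ell+2)$. A subset of level at most $\ell$ survives and has level zero with probability at least $e^{-1}(\ell+2)^{-G}$. By the upper bound theorem (McMullen, 1970), a $d$-polytope with at most $n$ vertices has $O(n^{\lfloor d/2\rfloor})$ facets. Taking $d=G$ gives the first claim. For the second, always keep $x$ and apply the theorem to the vertex figure at $x$, noting that $\lfloor (G-1)/2\rfloor=q-1$. ∎

**Lemma 5** *Smaller children.* *In a hierarchy on $n$ elements, let $m_Q$ be the size of the smaller child of a non-leaf member $Q$. Then $\prod_Q m_Q\le4^n$.*

**Proof** The members of size at least $m$ form a subtree with at most $n/m$ leaves. Its branching nodes are the members with $m_Q\ge m$, so there are at most $n/m$ of those. Hence
$$\sum_Q\log_2m_Q\le\sum_{j\ge0}\#\{Q:m_Q\ge2^j\}\le2n. \qquad ∎$$

## 4 Worst-case data

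### 4.1 Counting tree partitions

Choosing the cuts of a tree one at a time costs about $n^p$ choices per cut. This overcounts partitions, because one partition may come from many trees. To avoid the overcount, we examine each candidate cap only once during the whole construction. The next lemma bounds the number of candidates. It extends the classical $O(n^q)$ bound on the facets created by incremental convex hull construction (see Edelsbrunner, 1987).

**Lemma 6** *Caps of a hierarchy.* *Let $G\ge3$, and fix a hierarchy on $n$ points in general position. For $k\ge1$, at most $Cn^qk^{G+1}$ distinct sets of size at most $k$ are caps of some member.*

**Proof** Refine the hierarchy until its leaves are singletons. Members with at most $G$ points contribute at most $2^{G+1}n$ caps.

Let $B$ be a cap of a larger member $Q$, with $|B|\le k$. The affine functions that are nonnegative on $B$ and nonpositive on $Q\setminus B$ form a nonzero pointed polyhedral cone. An extreme ray of this cone vanishes on a $G$-subset $F\subset Q$. Thus $B$ consists of a subset of $F$ and all points of $Q$ strictly on one side of $F$. In particular, $F$ has level at most $k$ in $Q$.

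The members containing a given $F$ are nested. So, for each side of $F$, their parts on that side include at most $k+1$ distinct sets of size at most $k$. Each $F$ therefore accounts for at most $2^{G+1}(k+1)$ caps.

It remains to count the sets $F$. Charge $F$ to the smallest member $Q$ containing it. Its level there is still at most $k$, and it meets both children $Q_1,Q_2$. Apply the second part of Lemma 4 to each point of the smaller child. Since $q\ge2$, the number of sets $F$ is at most
$$Ck^G\sum_Q\min(|Q_1|,|Q_2|)\,|Q|^{q-1}\le2Ck^Gn^{q-2}\sum_Q|Q_1||Q_2|.$$
The last sum is $\binom n2$, because each pair of points is separated exactly once. ∎

All lower bounds in this section use one dataset, an analogue of the cyclic polytope. Put
$$\gamma(\xi)=\rho\big(\xi,\xi^{M+1},\dots,\xi^{(M+1)^{D-1}}\big)\quad(\xi>0),\qquad X^*=\{\gamma(1),\dots,\gamma(N)\}.$$

**Lemma 7** *The extremal dataset.* *The set $X^*$ is in general position. For any $G$ distinct positive parameters, some affine function vanishes along $\gamma$ exactly at those parameters, and changes sign at each.*

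**Proof** Along $\gamma$, the monomials of degree at most $M$ become distinct powers of $\xi$. A nonzero affine function thus becomes a nonzero polynomial with at most $G+1$ terms. By Descartes' rule of signs, it has at most $G$ positive zeros, counted with multiplicity. Since any $G$ points lie on a hyperplane, both claims follow. ∎

**Theorem 8** *Partition counting theorem.*

1. *An $n$-point set $P\subset\mathbb R^G$ in general position has at most $C^nn^{(q-1)k}$ tree partitions into $k$ classes.*
2. *The maximum total number of tree partitions of a dataset of size $N$ is $\asymp_N N^{(1-1/q)N}$.*

**Proof** *Part 1.* If $G=2$, connect each class by a monotone path. The classes have disjoint convex hulls, so this gives a crossing-free graph that determines the partition. The bound of Ajtai et al. (1982) applies.

Let $G\ge3$. Order the subsets of $P$ by size, breaking ties in a fixed way. Starting with the single block $P$, repeat the following random step.

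> Take the first set $B$ that is a cap of a current block and has never been examined. Mark it as examined. With probability $w(B)=\frac12n^{1-q}|B|^{-G-3}$, split its block into $B$ and the rest.

When no such set remains, output the blocks. It suffices to show that each tree partition $\Pi$ with $k$ classes is output with probability at least $C^{-n}n^{-(q-1)k}$.

Consider the run in which a split occurs exactly when $B$ is a union of classes of $\Pi$. All its blocks are unions of classes. In this run, a cap of a current block that is a union of classes cannot have been examined yet. Otherwise it would have become a block, and could not now be a proper subset of one. This has two consequences.

First, the run outputs $\Pi$. Suppose a block $Q$ contains two or more classes. In a hierarchy producing $\Pi$, take the smallest member containing $Q$. Its cut gives a cap of $Q$ that is a union of classes, so the run has not ended.

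Second, whenever $B$ is split from $Q$, the set $Q\setminus B$ is also an unexamined cap. Hence $|B|\le|Q\setminus B|$.

The blocks of the run form a hierarchy. By Lemma 5, its $k-1$ splits contribute a probability of at least
$$\left(\tfrac12n^{1-q}\right)^{k-1}4^{-(G+3)n}.$$
By Lemma 6, the total weight of all examined sets is at most
$$n^{1-q}\sum_{j\ge1}j^{-G-3}\cdot Cn^qj^{G+1}\le Cn.$$
Since $1-w\ge e^{-2w}$ for $0\le w\le\frac12$, the steps without a split contribute at least $e^{-Cn}$. This proves part 1.

*Part 2.* The number of arbitrary partitions into $k$ classes is at most $2^NN^{N-k}$. Also, $\min\{(q-1)k,\,N-k\}\le(1-1/q)N$. Combining this with part 1 and summing over $k$ gives the upper bound.

Conversely, every partition of $X^*$ into classes of size at most $q$ is a tree partition. To see this, take the class containing the first remaining point. Along the remaining points, membership in that class changes at most $2q-1\le G$ times. Use Lemma 7 to place a zero at each change and the surplus zeros beyond $N$. This cuts off the class, and we repeat. There are at least $(\lfloor N/q\rfloor!)^{q-1}$ such partitions. ∎

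### 4.2 Counting proper trees and feasible combinations

We first deal with rules that share points. The *profile* of a combination records, for each $x\in X$, the number $m_x$ of its rules containing $x$.

**Lemma 9** *Removing shared points.* *For each profile with $\sum_xm_x=GK$, there is a set $Y\subset\mathbb R^G$ of $GK$ points in general position such that:*

1. *the separable combinations with this profile inject into the tree partitions of $Y$ with $K$ classes;*
2. *the proper trees with this profile inject into the proper trees whose rules partition $Y$.*

**Proof** Choose a direction $u$ parallel to no rule's hyperplane. Replace each $x$ by $m_x$ distinct copies on a very short segment through $x$ in direction $u$.

Follow the recursive splitting of a combination from the top. Each subcombination $S$ will own as many copies of $x$ as it has rules containing $x$. Suppose $r$ splits $S$. All rules of $S\setminus\{r\}$ containing a given $x$ go to the same side, which is the positive side if $x\in r$.

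If $r\notin S$, shift its hyperplane slightly towards the negative side. It then strictly separates the copies needed by $S_r^+$ from those needed by $S_r^-$.

If $r\in S$, give $r$, for each $x\in r$, the owned copy of $x$ that lies farthest towards the negative side. The hyperplane through these $G$ copies is close to that of $r$. The other owned copies of points of $r$ lie strictly on its positive side. Copies of all other points keep the side of their originals. Thus the chosen copies form a valid root. Moreover, at most two parallel cuts separate them from the copies of $S_r^+$ and of $S_r^-$.

A subcombination with one rule gives that rule its $G$ copies. We obtain the required partition or tree, and collapsing the copies recovers the original object. Only finitely many strict inequalities are used over all objects with this profile. One small perturbation of the copies therefore gives general position and preserves them all. ∎

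**Theorem 10** *Size of the search space.* *For $1\le K\le N/G$, the maxima over datasets of size $N$ satisfy*
$$\max_XT(X,K)\asymp_K\left(\frac{N^G}{K^{\lceil G/2\rceil}}\right)^K,\qquad \max_X\Phi(X,K)\asymp_K\left(\frac{N^G}{K^{\lfloor G/2\rfloor+1}}\right)^K.$$
*The second estimate also holds for separable combinations. The dataset $X^*$ attains all these orders.*

**Proof** *Upper bounds.* The number of profiles is at most
$$\binom{N+GK-1}{GK}\le(CN/K)^{GK}.$$
By Lemma 9 and Theorem 8, each profile has at most $C^KK^{(q-1)K}$ separable combinations. Since $G-(q-1)=p+1$, the second upper bound follows.

For trees, fix a profile, its set $Y$, and one of the at most $4^K$ tree shapes. Choose the rules from the top. At a node $v$, the points belonging to its subtree are already determined. If its smaller subtree has $j_v$ rules, the rule at $v$ has level $Gj_v$ among those points. Lemma 4 allows at most $CK^p(j_v+1)^G$ choices.

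Lemma 5, applied to the $K+1$ leaves of the shape, gives $\prod_v(j_v+1)\le4^{K+1}$. So each profile has at most $C^KK^{pK}$ trees. Since $G-p=q$, the first upper bound follows.

*Lower bounds.* Choose $GK$ points of $X^*$, in one of at least $(N/(GK))^{GK}$ ways. If $G$ is even, divide them into consecutive pairs. If $G$ is odd, keep the first $K$ as singletons and divide the rest into consecutive pairs.

Either way we have $qK$ units. Arrange them in $q$ rows of length $K$, with the singletons, if any, in the first row. Form $K$ disjoint rules, each taking one unit from each row. This gives $K!^{q-1}$ combinations.

By Lemma 7, the affine function of a rule changes sign twice at each of its pairs, with no chosen point in between. If $G$ is even, all other chosen points lie strictly on one side, so the combination is saturated. If $G$ is odd, the same holds for all other chosen points after the rule's singleton. Ordering the rules by their singletons then gives a proper chain.

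All $K!^{q-1}$ combinations are thus feasible. In both cases they support at least $K!^p$ trees in total. ∎

The number of all $K$-combinations is $\asymp_K(N^G/K)^K$. Dividing by it gives the worst-case column of Table 1.

### 4.3 A generator that matches the bound

To fuse a filter into a combination generator, we need a predicate that passes to subsets. Feasibility is unsuitable, since deleting a root removes the cut that kept its subtrees apart.

Separability does pass to subsets, as it does for the perfect binary space partitions of de Berg et al. (1997). Indeed, let $r$ witness the separability of $S$, and let $S'\subseteq S$. Either $S'$ lies within one of $S_r^\pm$, or $r$ splits $S'$ into proper subsets. In both cases induction on $|S|$ applies.

Separability can therefore be tested greedily in polynomial time: find any rule that splits $S$ into proper subsets, and recurse. Fix an order on the rules, and let $\mathit{later}(S)$ list those after all rules of $S$. Define
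$$\begin{aligned}
\mathit{genSep}(0)&=[\,\emptyset\,],\\
\mathit{genSep}(k)&=[\,S\cup\{r\}\mid S\leftarrow\mathit{genSep}(k-1),\ r\leftarrow\mathit{later}(S),\ S\cup\{r\}\text{ is separable}\,].
\end{aligned}$$

**Corollary 11** *Optimizing over the search space.* *For $K\le N/G$, a proper tree with $K$ rules and minimum 0-1 loss can be found with $(CN^G/K^{p+1})^KN^{O(1)}$ arithmetic operations.*

**Proof** The list $\mathit{genSep}(k)$ contains each separable $k$-combination once. Its length is at most $(CN^G/k^{p+1})^k$. For $C\ge e^{p+1}$, this bound increases with $k$ up to $k=N$.

Run $\mathit{sodt}$ on each member of $\mathit{genSep}(K)$: try every valid root and optimize both sides recursively, returning infinite loss for an infeasible combination. A recursive call is determined by its set of ancestor rules and the side taken at each. Storing the results therefore leaves at most $3^K$ distinct calls per combination. ∎

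By Theorem 10, any algorithm that visits every feasible combination needs this much time on $X^*$, up to a factor $C^KN^{O(1)}$.

## 5 Random rules

Let $M=1$ and $D\ge2$. Fix a bounded probability density with bounded support that is bounded away from zero on some ball. Let $S_K$ consist of $K$ rules, each defined by its own $D$ independent points from this density. Almost surely the points are in general position, and then $t(S_K)$ does not depend on the orientations.

Our density lies between constant multiples of the uniform densities on two balls. Replacing it by either one changes the corresponding bound by a factor of at most $C^K$. By affine invariance, we may therefore take the points to be uniform in any convenient ball.

### 5.1 A layered construction

The lower bounds place the rules near tangent planes of stacked paraboloids.

**Lemma 12** *Layers of rules.* *For every integer $m\ge1$ there are $m^2$ layers of $m^{D-1}$ sites each, where a site is a set of possible rules, with the following properties.*

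1. *A random rule lies in a given site with probability at least $cm^{-D(D+1)}$.*
2. *A rule in one site has strictly above it every rule in any other site of the same or a later layer.*

**Proof** Write points as $(y,z)\in\mathbb R^{D-1}\times\mathbb R$. Fix small balls $U_1,\dots,U_D\subset\{|y|\le\frac13\}$ around the vertices of a simplex. If they are small enough, there is a constant $L$ with this property: an affine function $e$ with $|e|\le1$ at one point of each $U_i$ satisfies $|e(y)|\le L(1+|y|)$.

Put $\eta=1/m$ and $h_a(y)=|y|^2-|y-a|^2$, which is affine in $y$. The sites are indexed by $a\in\eta\{1,\dots,m\}^{D-1}$ and a layer $j\in\{1,\dots,m^2\}$. A rule lies in site $(a,j)$ if, for each $i$, its $i$-th point satisfies
$$y\in a+\eta U_i,\qquad|z-h_a(y)-j\eta^2|\le\delta\eta^2.$$
Here $\delta>0$ is a small constant. These regions have volume $c\eta^{D+1}$ and lie in a fixed ball, which gives property 1.

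Take a rule in site $(a,j)$ and a point $(y,z)$ of a rule in another site $(b,j')$ with $j'\ge j$. Put $d=|y-a|/\eta$ and $d'=|y-b|/\eta\le\frac13$. The height of the point above the first rule's hyperplane, divided by $\eta^2$, is at least
$$d^2-d'^2+(j'-j)-\delta(1+L+Ld).$$
If $a=b$, then $d=d'$ and $j'-j\ge1$. If $a\ne b$, then $d\ge\frac23$. For small $\delta$ the height is positive in both cases. ∎

By property 2 the sites are disjoint. Hence, for any $K$ distinct sites,
$$\Pr(S_K\text{ has one rule in each of them})\ge K!\,\big(cm^{-D(D+1)}\big)^K.\tag{1}$$

### 5.2 Macbeath regions and a universal net

For a convex body $Q$ and $x\in Q$, the *Macbeath region*, translated to the origin, is
$$\mathsf M_Q(x)=(Q-x)\cap(x-Q).$$
It is convex and symmetric, and it grows with $Q$. Its volume is continuous in $x$ and vanishes on the boundary. Convexity of $Q$ gives
$$\mathsf M_Q((1-\lambda)x+\lambda y)\supseteq(1-\lambda)\mathsf M_Q(x)+\lambda\mathsf M_Q(y)\qquad(0\le\lambda\le1).\tag{2}$$

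We use the following published estimate (Bárány and Larman, 1988; see also Bárány, 2008). It is often stated for the least volume cut from $Q$ by a halfspace containing $x$. Those papers show that this volume and $\operatorname{vol}\mathsf M_Q(x)$ are comparable when small.

**Fact 13** *Volume of the wet part.* *If $Q\subset\mathbb R^D$ is a convex body of volume at most $1$, then for all $\tau>0$,*
$$\operatorname{vol}\{x\in Q:\operatorname{vol}\mathsf M_Q(x)\le\tau\}\le C\tau^{2/(D+1)},$$
*where $C$ depends only on $D$.*

**Lemma 14** *Elementary inclusions.*

1. *If $y\in x+\frac12\mathsf M_Q(x)$, then $\frac12\mathsf M_Q(x)\subseteq\mathsf M_Q(y)\subseteq\frac32\mathsf M_Q(x)$.*
2. *Any $D$ points of $Q$ with centroid $g$ lie in $g+(D-1)\mathsf M_Q(g)$.*
3. *If $U\subseteq W$ are origin-symmetric convex bodies and $\operatorname{vol}W\le a\operatorname{vol}U$, then $W\subseteq(1+2^Da)U$.*

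**Proof** (1) The first inclusion follows from $y+\frac12\mathsf M_Q(x)\subseteq Q$. For the second, apply (2) to $x=\frac23y+\frac13(3x-2y)$, noting that $3x-2y\in Q$.

(2) For one of the points $v$, both $g\pm(v-g)/(D-1)$ lie in the convex hull of the $D$ points.

(3) Let $w\in W$ have norm $\lambda>0$ with respect to $U$. The translates $U+2iw/\lambda$, for integers $|i|\le\lambda/2$, have disjoint interiors and lie in $2W$. There are at least $\lambda-1$ of them, so $\lambda-1\le2^Da$. ∎

A *frame* is a pair $(x,U)$ of a point and an origin-symmetric convex body. Its volume is that of $U$. For $\lambda\ge1$, frames $(x,U)$ and $(y,W)$ are *$\lambda$-close* if
$$U\subseteq\lambda W,\qquad W\subseteq\lambda U,\qquad x-y\in\lambda U\cap\lambda W.$$
A $\lambda$-close step followed by a $\lambda'$-close step is a $2\lambda\lambda'$-close step. For interior $x$, the frames at $x$ and $y$ in Lemma 14(1) are $2$-close.

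Fix, once and for all, a maximal family of frames no two of which are $2$-close. Call it the *net*. Assign to every frame a $2$-close member of the net, its *representative*.

**Lemma 15** *Local finiteness.* *The number of net frames that are $\lambda$-close to a given frame is bounded in terms of $D$ and $\lambda$.*

**Proof** Closeness is affine invariant. By John's theorem, we may take the given frame to be $(0,U)$, with $U$ between the centred balls of radii $1$ and $\sqrt D$. The frames in question then have bounded centres, and bodies between the balls of radii $1/\lambda$ and $\lambda\sqrt D$. By Blaschke's selection theorem, they fall into boundedly many groups of pairwise $2$-close frames. Each group contains at most one net frame. ∎

From now on, $\Omega$ is the centred ball of volume $1$, and the random points are uniform in $\frac12\Omega$. A family of frames is *linked* if it contains $(0,\Omega)$ and every member can be reached from $(0,\Omega)$ by finitely many $2$-close steps within the family.

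**Lemma 16** *Probability bound from linked families.* *Let $\varepsilon>0$. Suppose that whenever an event $\mathcal E$ occurs, there is a linked family such that:*

1. *it has at most $CK$ distinct representatives;*
2. *each rule of $S_K$ lies in $x+2D\,U$ for some member $(x,U)$ of volume at most $2^D\varepsilon$.*

*Then $\Pr(\mathcal E)\le(CK\varepsilon^D)^K$.*

**Proof** Join two net frames if they are $32$-close. By Lemma 15, this graph has bounded degree. The representatives of a linked family form a connected set containing one fixed vertex. Such a set is specified by a walk around a spanning tree, so there are at most $C^K$ possibilities.

Fix one possibility. Condition 2 places each rule in a set $y+(4D+2)W$, where $(y,W)$ is one of its at most $CK$ frames and $\operatorname{vol}W\le4^D\varepsilon$. One random rule satisfies this with probability at most $CK\varepsilon^D$. Independence and a union bound finish the proof. ∎

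### 5.3 The expected number of trees

**Theorem 17** *Expected number of proper trees.*
$$\mathbb E\,t(S_K)\asymp_KK^{-\frac{D(D-1)}{D+1}K}.$$

**Proof** *Lower bound.* Take $m=\lceil K^{1/(D+1)}\rceil$ and any $K$ sites. By (1), they are occupied with probability at least $c^KK^{-(D-1)K}$. Every ordering of the rules by nondecreasing layer is then a proper chain. If layer $j$ holds $k_j$ rules, the number of such orderings is
$$\prod_jk_j!\ge K!/m^{2K}\ge c^KK^{\frac{D-1}{D+1}K}.$$
Multiplying the two bounds gives the claim.

*Upper bound.* Put $\alpha=(D^2+1)/(D+1)<D$. Draw a uniform rule in any convex body $Q$, scaled to volume $1$, and let $\theta$ be the volume on a designated side of it. We first show that
$$\Pr(\theta\le\tau)\le C\tau^\alpha.\tag{3}$$

Let $g$ be the centroid of the rule. Half of $g+\mathsf M_Q(g)$ lies on each side, so $\theta\le\tau$ implies $\operatorname{vol}\mathsf M_Q(g)\le2\tau$. Change variables by replacing the first point with $g$; the Jacobian is constant. By Fact 13, $g$ ranges over a volume of at most $C\tau^{2/(D+1)}$. By Lemma 14(2), each of the other $D-1$ points ranges over a volume of at most $C\tau$. This proves (3).

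For a tree shape $\sigma$ with $k$ branch nodes, place an independent uniform rule of $Q$ at each node. Let $P_\sigma$ be the supremum over $Q$ of the probability that the result is proper.

Suppose the subtrees $\sigma_1,\sigma_2$ have $i\le j$ rules, where $i+j=k-1$. Let $\theta$ be the volume on the side of the root assigned to $\sigma_1$. Conditioned on falling on the correct sides, the remaining points are independent and uniform in two convex bodies. Therefore
$$P_\sigma\le P_{\sigma_1}P_{\sigma_2}\sup_Q\mathbb E\big[\theta^{Di}(1-\theta)^{Dj}\big].$$
Since $\binom{k-1}{i}\theta^i(1-\theta)^j\le1$, we have
$$\theta^{Di}(1-\theta)^{Dj}\le\binom{k-1}{i}^{-\alpha}e^{-(D-\alpha)j\theta}.$$
For $j\ge1$, integration by parts and (3) bound the expectation of the exponential by $Cj^{-\alpha}\le Ck^{-\alpha}$. The bound $Ck^{-\alpha}$ also holds for $j=0$, when $k=1$. Thus
$$P_\sigma\le C\left(\frac{i!\,j!}{k!}\right)^\alpha P_{\sigma_1}P_{\sigma_2},$$
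and induction gives $P_\sigma\le C^k/k!^\alpha$.

There are at most $4^K$ shapes and $K!$ assignments of rules to nodes. Hence $\mathbb E\,t(S_K)\le C^KK!^{1-\alpha}$, and $\alpha-1=D(D-1)/(D+1)$. ∎

### 5.4 The probability of feasibility

Markov's inequality and Theorem 17 do not give the right probability, because feasible combinations support many trees on average. Instead we show that the Macbeath regions of all cells of a tree have few representatives.

**Theorem 18** *Probability of feasibility.*
$$\Pr(S_K\text{ is feasible})\asymp_KK^{-(D-1)K}.$$

**Proof** The first paragraph of the previous proof gives the lower bound. For the upper bound, we verify Lemma 16 with $\varepsilon=2^{-D}/K$.

Fix a proper tree on $S_K$. Its hyperplanes divide $\Omega$ recursively into closed convex cells. If a cell $Q_0$ has a child $Q'=Q_0\cap\{u\cdot y\le b\}$, call the bodies
$$Q=Q_0\cap\{u\cdot y\le\beta\},\qquad\beta\ge b,$$
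the *stages* leading to $Q'$. Along any path from the root, the stages are nested. Let $\mathcal F$ consist of all frames $(x,\mathsf M_Q(x))$ of volume at least $\varepsilon$, where $Q$ is a stage leading to a cell that contains $x$.

*The family is linked.* For $x\in Q'$ we have
$$\mathsf M_Q(x)=\mathsf M_{Q_0}(x)\cap\{z:|u\cdot z|\le\beta-u\cdot x\}.\tag{4}$$
Start from a member of $\mathcal F$ and run the stages backwards. By (4), doubling $\beta-u\cdot x$ is a $2$-close step that does not decrease the volume. So finitely many steps within $\mathcal F$ reach $(x,\mathsf M_\Omega(x))$.

Now move $x$ straight to the origin. Since $\mathsf M_\Omega(x)\subseteq\Omega=\mathsf M_\Omega(0)$, inclusion (2) keeps the volume at least $\varepsilon$. By Lemma 14(1), finitely many $2$-close steps suffice.

*The family covers the rules.* Take a rule with centroid $g$, and follow the stages from the root to one child of its node. All these stages contain the rule. The volume of $\mathsf M_Q(g)$ starts at no less than $2^{-D}\ge\varepsilon$, because $g\in\frac12\Omega$. By (4), it decreases continuously to zero. At some stage it equals $\varepsilon$, and Lemma 14(2) gives condition 2 of Lemma 16.

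*The family has few representatives.* For each representative $R$, choose one member $(x,U)\in\mathcal F$ that it represents, with its $Q$, $Q'$ and $u$. Say that $R$ has scale $j\ge0$ if $2^j\varepsilon\le\operatorname{vol}U<2^{j+1}\varepsilon$. Put
$$H_R=\{y\in x+\tfrac12U:\ u\cdot y\le u\cdot x\}.$$
Then $H_R\subseteq Q'$ and $\operatorname{vol}H_R\ge2^{j-D-1}\varepsilon$.

Fix a scale $j$ and a point $y$ on no splitting hyperplane. If $y\in H_R$, then $Q'$ lies on the path of $y$ through the tree. By Lemma 14(1), the frame $(y,\mathsf M_Q(y))$ is $8$-close to $R$, and its volume lies between $2^{j-D}\varepsilon$ and $2^{j+D+1}\varepsilon$.

As $R$ varies, these regions $\mathsf M_Q(y)$ are nested, because their stages lie on one path. By Lemma 14(3), the frames are pairwise $C$-close. Lemma 15 now shows that $y$ lies in at most $C$ sets $H_R$ of scale $j$.

Integrating over $y\in\Omega$, there are at most $C/(2^j\varepsilon)$ representatives of scale $j$. Their total number is at most $C/\varepsilon\le CK$. Lemma 16 gives the bound $(CK\varepsilon^D)^K\le C^KK^{-(D-1)K}$. ∎

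Dividing Theorem 17 by Theorem 18 gives
$$\mathbb E\big[t(S_K)\mid S_K\text{ is feasible}\big]\asymp_KK!^{(D-1)/(D+1)}.$$

The two theorems also count objects in a sample of $N\ge DK$ points. Such a sample has $\asymp_K(N^D/K)^K$ combinations of $K$ pairwise disjoint rules. In expectation, $\asymp_K(N/K)^{DK}$ of them are feasible, and they support $\asymp_K(N^D/K^{(D^2+1)/(D+1)})^K$ trees.

### 5.5 The probability of the worst case

Saturation forces the $DK$ points into convex position, and also prescribes $K$ facets of their hull. The closest earlier result is that of Bárány (2001): $n$ uniform points in a convex body are in convex position with probability $\asymp_nn^{-2n/(D-1)}$.

**Theorem 19** *Probability of saturation.*
$$\Pr(S_K\text{ is saturated})\asymp_KK^{-\frac{D^2+1}{D-1}K}.$$

**Proof** For the lower bound, apply (1) with $m=\lceil K^{1/(D-1)}\rceil$ to $K$ sites in one layer.

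For the upper bound, assume $K\ge2$ and put $\varepsilon=2^{-D}K^{-(D+1)/(D-1)}$. It suffices to verify Lemma 16. Let $Q$ be the convex hull of the $DK$ points. On the event of saturation, the centroid of each rule lies on the boundary of $Q$. By John's theorem, there is $x_0\in Q$ with $Q\subseteq x_0+D\,\mathsf M_Q(x_0)$.

Any frame $(x,U)$ with $x\in\Omega$, $U\subseteq\Omega$ and volume at least $\varepsilon$ can be joined to $(0,\Omega)$ in $O(\log(1/\varepsilon))=O(K)$ steps. Indeed, successive frames $(x,2^iU\cap\Omega)$ are $2$-close, and by Lemma 14(3) they reach $(x,\Omega)$ within that many steps. We add one such sequence to the family in each case below.

*Case 1: $\operatorname{vol}\mathsf M_Q(x_0)<2^D\varepsilon$.* Enlarge $\mathsf M_Q(x_0)$ to a symmetric convex body $U\subseteq\Omega$ of volume $2^D\varepsilon$. The single frame $(x_0,U)$ covers all the rules.

*Case 2: $\operatorname{vol}\mathsf M_Q(x_0)\ge2^D\varepsilon$.* Take all frames $(x,\mathsf M_Q(x))$ of volume at least $\varepsilon$. By (2) and the Brunn–Minkowski inequality, their centres form a convex subset of the interior of $Q$. Lemma 14(1) therefore joins any two of them by $2$-close steps within the family.

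To cover a rule with centroid $g$, put $x_\lambda=(1-\lambda)g+\lambda x_0$. The volume of $\mathsf M_Q(x_\lambda)$ is zero at $\lambda=0$ and, by (2), at least $\varepsilon$ at $\lambda=\frac12$. Choose $\lambda\le\frac12$ where it equals $\varepsilon$. This region contains $\frac12\mathsf M_Q(g)$ by (2). It also contains $g-x_\lambda$, since $2x_\lambda-g=x_{2\lambda}\in Q$. By Lemma 14(2), the rule lies in $x_\lambda+2D\,\mathsf M_Q(x_\lambda)$.

Finally, choose one frame $(x,U)$ per representative and define scales as before. At scale $j$, Lemma 14(1) puts the sets $x+\frac12U$ inside
$$\{y\in Q:\operatorname{vol}\mathsf M_Q(y)\le2^{j+D+1}\varepsilon\}.$$
Each $y$ lies in at most $C$ of them, because their representatives are all $8$-close to $(y,\mathsf M_Q(y))$. By Fact 13, the number of representatives is at most
$$\sum_{j\ge0}C\,\frac{(2^j\varepsilon)^{2/(D+1)}}{2^j\varepsilon}\le C\varepsilon^{-(D-1)/(D+1)}\le CK.$$

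In both cases Lemma 16 applies. Its bound $(CK\varepsilon^D)^K$ has the stated order. ∎

## 6 Conclusion

We have determined, up to exponential factors, how many proper trees and feasible combinations a dataset can have. For every dataset, the feasible fraction of the $K$-combinations is at most $(C/K^{\lfloor G/2\rfloor})^K$, and a simple generator realizes this saving. For random hyperplane rules the exponent is $D-1$, so the saving is larger from dimension three onwards.

These results concern the dependence on $K$. For fixed $K$, the search space still has order $N^{GK}$. We have not determined the bases of the exponential factors. The random case for degree $M\ge2$ also remains open: the embedded data then lie on a lower-dimensional variety, and the volume arguments of Section 5 do not apply.

## References

A. Abdelkader and D. M. Mount. Economical Delone sets for approximating convex bodies. *SWAT*, 2018.

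E. Ackerman, G. Barequet, R. Y. Pinter, and D. Romik. The number of guillotine partitions in $d$ dimensions. *Information Processing Letters*, 98, 2006.

M. Ajtai, V. Chvátal, M. M. Newborn, and E. Szemerédi. Crossing-free subgraphs. *Annals of Discrete Mathematics*, 12, 1982.

N. Alon and S. Onn. Separable partitions. *Discrete Applied Mathematics*, 91, 1999.

I. Bárány. A note on Sylvester's four-point problem. *Studia Scientiarum Mathematicarum Hungarica*, 38, 2001.

I. Bárány. Random points and lattice points in convex bodies. *Bulletin of the American Mathematical Society*, 45, 2008.

I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

M. de Berg, M. de Groot, and M. Overmars. Perfect binary space partitions. *Computational Geometry*, 7, 1997.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

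T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 1965.

A. Dumitrescu and G. Tóth. Peeling sequences. arXiv:2211.05968, 2022.

H. Edelsbrunner. *Algorithms in Combinatorial Geometry*. Springer, 1987.

G. Ewald, D. G. Larman, and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17, 1970.

X. He. Foundational theory for optimal decision tree problems. I. Algorithmic and geometric foundations. arXiv:2509.11226, 2025a.

X. He. Optimal hypersurface decision trees. arXiv:2509.12057, 2025b.

X. He and M. A. Little. Proper decision trees: An axiomatic framework for solving optimal decision tree problems with arbitrary splitting rules. arXiv:2503.01455, 2025.

D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

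B. Leroux and L. Rademacher. Algebraic $k$-sets and generally neighborly embeddings. arXiv:1912.03875, 2019.

G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics*, 24, 1996.

A. M. Macbeath. A theorem on non-homogeneous lattices. *Annals of Mathematics*, 56, 1952.

P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 1970.
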